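# Facet separation at full depth with one linear program

Claude

*Autonomous unpublished manuscript*

**Abstract** Conforti and Wolsey showed that, given an extended formulation of a polyhedron $P\subseteq\mathbb R^n$ and a point in its relative interior, one linear program almost surely separates a point $x^*\notin P$ by a facet or a valid equation. That facet may pass arbitrarily close to $x^*$ although $P$ is far away. We show that, for nonempty $P$ and any polyhedral norm, one linear program returns a valid equation and at most $\dim(P)$ facets that together are exactly as far from $x^*$ as $P$ is. It needs no interior point and no genericity, and it is $O(n^2)$ times as large as its input. We also determine the price of using only $k<n$ facets. If the data are rational and $P$ lies between the Euclidean balls of radii $1$ and $\kappa>1$ about the origin, one can find in polynomial time at most $k$ facets that retain a fraction $1/\omega$ of the Euclidean distance, where
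$$\omega^2=1+(\kappa^2-1)\frac{n-k}{k(n-1)}.$$
No smaller $\omega$ is valid. For fixed $n\ge4$, $k$ and $\kappa$, it is NP-hard to approximate even the best $k$ facets within any smaller factor.

**Keywords** Integer programming · Separation problem · Extended formulations · Facets · Deepest cuts · Hardness of approximation

**Mathematics Subject Classification** 90C05 · 90C57 · 90C60

## 1 Introduction

An inequality that separates a point $x^*$ from a polyhedron $P$ is commonly judged by whether it defines a facet and by how far it lies from $x^*$. Either criterion alone can be addressed with one linear program (LP). Bounding a polyhedral norm of the coefficients gives a deepest cut, which need not define a facet. The normalization of Conforti and Wolsey [8] almost surely gives a facet, which need not be deep.

A single inequality cannot always meet both criteria, so we measure the depth of a *family* of inequalities, namely the distance from $x^*$ to the set that they define. We ask:

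*Can one LP return a small family of facets that is as deep as $P$ itself? How much depth can be kept with a prescribed number of facets?*

In Sect. 4 we answer the first question affirmatively for polyhedral norms, with at most $\dim(P)$ facets and one equation. More generally, any cut-generating LP that has an optimal solution can be enlarged to one LP that returns an optimal cut already decomposed into facets. For the LP of [8], this gives violated facets with no exceptional set of points. The second question is answered for the Euclidean norm by an upper bound in Sect. 4.3 and matching geometric and computational lower bounds in Sect. 5. Section 6 gives two applications, and Sect. 7 lists open questions.

### 1.1 Relation to earlier work

Theorem 1 and Proposition 6 of Conforti and Wolsey [8] are our starting point. Walter [21] obtains a violated facet from a basic solution of a related LP. Brandenberg and Stursberg [6] obtain facet-defining Benders cuts for generic objectives.

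Norm constraints on the cut appear in Balas, Ceria and Cornuéjols [3], and Hosseini and Turner [11] study deepest Benders cuts. The work closest to our first question is that of Cadoux [7], who decomposes the Euclidean deepest cut into facets by an iterative algorithm. A decomposition can also be found through a polynomial sequence of LPs by the algorithmic Carathéodory theorem of Grötschel, Lovász and Schrijver [10]. We follow their geometric procedure. What is new is that one LP, written down in advance, carries it out.

Several known devices merge successive optimization problems. Lexicographic objectives can be combined with large data-dependent weights, see Sugishita and Carvalho [18]. Freund, Roundy and Todd [9] identify all implicit equations with one LP, and Ramana's dual [17] contains a whole sequence of facial reduction steps. Oliveira and Pudlák [15] collapse a Boolean circuit of monotone LP gates into one gate. Our Proposition 1 is in the same spirit, with complementary supports passed from gate to gate.

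To discard facets we use averaging in the tradition of Maurey [16] and Bárány and Füredi [4]; see Tinarrage [19] for a recent sharp approximate Carathéodory theorem. The constant $(n-k)/(k(n-1))$ and the cone over a regular simplex both appear in Adiprasito et al. [1]. We prove the averaging estimate that we need, but use it only as a tool and claim no priority for it.

Related hardness results in growing dimension concern forbidden vertices [2] and containment of projected polyhedra [13]. Our reduction works in fixed dimension. As in [18], truth assignments are arranged along one real parameter. Its compact formulation uses the reflections of Ben-Tal and Nemirovski [5] and Kaibel and Pashkovich [12].

## 2 Discussion of facets and depth

Throughout, $P=\{x\in\mathbb R^n:\exists y,\ Ax+By\le d\}$ is nonempty. By Farkas' lemma, its valid inequalities $\gamma x\le\gamma_0$ form the cone
$$\Gamma=\{(\gamma,\gamma_0):\exists u\ge0,\ \gamma=uA,\ uB=0,\ \gamma_0\ge ud\}.\tag{1}$$
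The valid equations form the subspace $L=\Gamma\cap-\Gamma$, and $\dim(L^\perp)=\dim(P)+1$.

The cone $\Gamma$ is generated by $L$, the trivial inequality $(0,1)$ and one inequality for each facet [8, Proposition 1]. Hence $\Gamma=L+\Gamma'$, where $\Gamma'=\Gamma\cap L^\perp$ is pointed. An extreme ray of $\Gamma'$ either defines a facet or is equivalent modulo $L$ to the trivial inequality.

A *cut-generating LP* is an LP that has an optimal solution and whose variables include a vector $(\alpha,\beta)$ that lies in $\Gamma$ in every feasible solution. There are two main examples. If $0\in\operatorname{relint}(P)$ and $x^*\in\operatorname{aff}(P)\setminus P$, one is
$$\max\{\alpha x^*-\beta:(\alpha,\beta)\in\Gamma,\ -1\le\beta\le1\}.\tag{2}$$
By [8, Theorem 1], its optimal cuts are tight at the point $y^*=x^*/\psi^*$, $\psi^*>1$, where the segment from $0$ to $x^*$ leaves $P$. The other is
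$$\max\{\alpha x^*-\beta:(\alpha,\beta)\in\Gamma,\ \|\alpha\|_*\le1\},\tag{3}$$
where $\|\cdot\|$ is a polyhedral norm whose dual unit ball is given by a linear system. By duality, the value of (3) is $\operatorname{dist}(x^*,P)$.

The *depth* of a family of valid inequalities and equations is the distance from $x^*$ to its solution set. It is at most $\operatorname{dist}(x^*,P)$.

**Example 1** Let $x^*=(0,2)$, let $M$ be large, and use the Euclidean norm. For
$$P=\{x:\ x_2\le1,\ Mx_1+2x_2\le1,\ x_1\ge-1,\ x_2\ge-1\},$$
the unique optimal cut of (2) is $Mx_1+2x_2\le1$. Its depth is $3/\sqrt{M^2+4}$, whereas the facet $x_2\le1$ has depth $1$.

For $P=\{x:\pm Mx_1+x_2\le1,\ x_2\ge-1\}$, no single facet is deep. Each of the two violated facets has depth $1/\sqrt{M^2+1}$. Together they have depth $1=\operatorname{dist}(x^*,P)$.

The phrase "one LP" has content only if no work is hidden in writing the LP down. Our system is obtained by copying the input coefficients, with signs, into a fixed pattern of zeros and $\pm1$'s. It is valid for arbitrary real data and contains no "sufficiently large" constant. The *size* of a system is its number of rows, columns and nonzero coefficients.

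## 3 Outline of the main results

Theorem 1 turns a cut-generating LP into a feasible linear system, every solution of which contains an optimal cut and a decomposition of that cut into at most $\dim(P)$ facets and one equation. Applied to (3), it gives a family of full depth.

The proof first arranges Carathéodory's procedure so that each LP needs to know only *which variables can be positive* in earlier LPs, and never their values. Strict complementarity then allows this information to be passed on by linear inequalities.

For fewer facets we use the Euclidean norm, with unit ball $\mathbb B$. Let $\mathbb B\subseteq P\subseteq\kappa\mathbb B$, $n\ge2$, $1\le k\le n$, and
$$\omega(n,k,\kappa)=\sqrt{1+(\kappa^2-1)\frac{n-k}{k(n-1)}}.\tag{4}$$
This factor decreases from $\kappa$ at $k=1$ to $1$ at $k=n$. Theorem 2 selects $k$ facets that lose at most this factor. Proposition 5 shows that better facets need not exist. Theorem 3 shows that, for $n\ge4$ and $k<n$, they are NP-hard to find when they do exist.

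## 4 Analysis of the separation LP

In Sects. 4.1 and 4.2 all systems are tacitly put in standard form, by adding slack variables and splitting free variables. This changes sizes by a constant factor.

### 4.1 Merging a sequence of LPs

A *chain* is a sequence of systems $E^tz^t=0$, $z^t\ge0$, for $t=1,\dots,T$, called *steps*. A variable may carry a *switch*, which names a variable of an earlier step and one of the states *live* or *dead*. We define recursively:

- A variable is *open* if it has no switch, or if the variable named by its switch is in the named state. Otherwise it is *closed*.
- $Z^t=\{z\ge0:E^tz=0,\ z_i=0\text{ for all closed }i\}$.
- A variable of step $t$ is *live* if it is positive somewhere on $Z^t$, and *dead* otherwise.

**Proposition 1** *For every chain there is a homogeneous linear system whose projection onto $z^T$ is $Z^T$. Its size is linear in the total size of the chain, and its coefficients are $0$, $\pm1$ and signed entries of the $E^t$.*

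*Proof* Introduce vectors $\bar z^t$ and free vectors $w^t$. If the switch of $z^t_i$ asks that $z^l_j$ be live, put $(\mathrm{on}^t_i,\mathrm{off}^t_i)=(z^l_j,\bar z^l_j)$. If it asks that $z^l_j$ be dead, interchange the two. The system is
$$E^tz^t=0,\qquad 0\le z^t_i\le\mathrm{on}^t_i,\qquad 0\le\bar z^t_i\le(w^tE^t)_i+\mathrm{off}^t_i\qquad\text{for all }t,i.\tag{5}$$
For a variable without a switch, we omit the upper bound on $z_i^t$ and put $\mathrm{off}^t_i=0$.

We show by induction on $t$ that every solution has $z^t\in Z^t$, and $\bar z^t_i=0$ for all live $i$. By the induction hypothesis, $\mathrm{on}^t_i=0$ for closed $i$ and $\mathrm{off}^t_i=0$ for open $i$. The first fact gives $z^t\in Z^t$. The second gives, for every $z\in Z^t$,
$$0=w^tE^tz\ge\sum_i\bar z^t_iz_i.$$
Hence $\bar z^t$ vanishes on the live variables.

For the converse we use Tucker's theorem [20]: for every matrix $E$ there are $z\ge0$ and $w$ with $Ez=0$, $wE\ge0$ and $z_i+(wE)_i>0$ for all $i$. For $t<T$, apply it to the open columns of $E^t$. Put $\bar z^t_i=(w^tE^t)_i$ for open $i$, and $z^t_i=0$, $\bar z^t_i=1$ for closed $i$. Then $z^t$ is positive exactly on the live variables and $\bar z^t$ exactly on the dead ones. For the last step, take any $z^T\in Z^T$, with $\bar z^T=0$ and $w^T=0$.

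The only constraints of (5) that can fail are the upper bound on $z^t_i$ for open $i$ and the upper bound on $\bar z^t_i$ for closed $i$. In both cases the right-hand side contains a positive variable of an earlier step. Multiplying $(z^t,\bar z^t,w^t)$ by a large enough factor, in the order $t=T-1,\dots,1$, therefore gives a solution. □

A *switched polyhedron* is a set
$$X=\{z\ge0:Ez=h,\ z_i=0\text{ for all closed }i\}$$
whose switches name variables of a given chain. Its description is *exact* if every open variable is positive somewhere on $X$.

**Proposition 2** *Suppose that $cz$ attains its maximum over a switched polyhedron $X$. After one step of size linear in that of $(E,h,c)$ is appended to the chain, the optimal face has an exact description with the same equations $Ez=h$.*

*Proof* Append the step
$$Ez=\tau h,\qquad wE-\tau c=p-q,\qquad cz=wh,\qquad z,\tau,p,q\ge0.$$
Here $z_i$ keeps its switch and $q_i$ has the opposite switch. If $z_i$ has no switch, $q_i$ is omitted.

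The solutions with $\tau=1$ are precisely the optimal primal–dual pairs, and one exists. Adding it to an arbitrary solution makes $\tau$ positive. Thus $z_i$ is live if and only if it is positive in some optimal solution. By complementary slackness, the optimal face is obtained by setting the dead variables to zero. The new switch of $z_i$ asks that its copy in the appended step be live. □

From now on, to *optimize* an objective means to apply Proposition 2 and replace the polyhedron by its optimal face.

### 4.2 Decomposing an optimal cut

Let $s$ be the total size of the formulation of $P$ and of the cut-generating LP. We first obtain a normalization of $\Gamma'$ without being given an interior point.

**Proposition 3** *There are a chain of size $O(ns)$ and a switched cone $U$, given by homogeneous equations of size $O(s)$, with the following property. The variables $u$ include $g(u)\in\mathbb R^{n+1}$ and $\varphi(u)\in\mathbb R$ such that $g(U)=\Gamma'$ and $\varphi(u)=\ell(g(u))$, where $\ell$ is a linear function that is positive on $\Gamma'\setminus\{0\}$.*

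*Proof* Optimize the zero objective over $\{Ax+By+\sigma=d,\ \sigma\ge0\}$. This identifies the set $I$ of slacks that can be positive. Following [9], consider
$$Ax+By+\sigma=\lambda d,\qquad\lambda\ge1,\qquad\sigma\ge0,\qquad\sigma_i\ge1\quad(i\in I).$$
This is a switched polyhedron: write $\sigma_i+\sigma_i'\ge1$ for all $i$, with $\sigma'_i\ge0$ open only when $i\notin I$. It is nonempty. At each of its points, $(x,y)/\lambda$ is in the relative interior of $\{Ax+By\le d\}$, so $x/\lambda\in\operatorname{relint}(P)$.

Minimize the sum of all standard-form variables, which leaves a bounded face. Then maximize $x_1,\dots,x_n,\lambda$ in turn. We obtain an exact description
$$Y=\{z\ge0:E'z=h',\ \operatorname{supp}(z)\subseteq S\}$$
of a face on which $Hz:=(-x,\lambda)$ has a constant value $(-\bar x,\bar\lambda)$. Put $\ell(\gamma,\gamma_0)=\bar\lambda\gamma_0-\gamma\bar x$. Since $\bar x/\bar\lambda\in\operatorname{relint}(P)$, this function is positive on $\Gamma\setminus L$.

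We claim that $\varphi=\ell(g)$ if and only if some $w$ satisfies
$$(wE')_i=(gH)_i\quad(i\in S),\qquad\varphi=wh'.\tag{6}$$
If (6) holds and $z\in Y$, then $\ell(g)=gHz=wE'z=\varphi$. Conversely, $Y$ has a point with support $S$, so its affine hull is $\{z:E'z=h',\ \operatorname{supp}(z)\subseteq S\}$. The function $gHz$ is constant there. Hence $(gH)_S$ is a linear combination of the rows of the column submatrix $E'_S$, which gives (6).

We write the first equation of (6) for every $i$, with an additional free variable that is open only when $i\notin S$.

Finally, the cone $C=\{(x,-\lambda):\exists y,\ Ax+By\le\lambda d,\ \lambda\ge0\}$ satisfies $C^\perp=L$, so $C-C=L^\perp$. Define $U$ by (1), (6) and $g\in C-C$. □

For $\rho\in\Gamma'$, let $F(\rho)$ be the smallest face of $\Gamma'$ containing $\rho$. Let $U(\rho)=\{u\in U:g(u)=\rho\}$, and let $T(\rho)$ be the set of variables that are positive somewhere on $U(\rho)$.

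**Proposition 4** *For $u\in U$, we have $\operatorname{supp}(u)\subseteq T(\rho)$ if and only if $g(u)\in F(\rho)$.*

*Proof* Recall that $g\in\Gamma'$ lies in $F(\rho)$ if and only if $\rho-\varepsilon g\in\Gamma'$ for some $\varepsilon>0$. Choose $r\in U(\rho)$ with support $T(\rho)$. If $\operatorname{supp}(u)\subseteq T(\rho)$, then $r-\varepsilon u\in U$ for small $\varepsilon>0$, so $g(u)\in F(\rho)$. Conversely, if $\rho-\varepsilon g(u)=g(u')$ with $u'\in U$, then $\varepsilon u+u'\in U(\rho)$, so $\operatorname{supp}(u)\subseteq T(\rho)$. □

These propositions give the main theorem.

**Theorem 1** *Given an extended formulation of a nonempty polyhedron $P\subseteq\mathbb R^n$ and a cut-generating LP, of total size $s$, one can write down a feasible linear system of size $O(n^2s)$ whose coefficients are $0$, $\pm1$ and signed copies of the data. All its solutions give the same values to variables $(\alpha,\beta),e,g^1,\dots,g^n\in\mathbb R^{n+1}$ and $\theta\ge0$, and:*

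1. *$(\alpha,\beta)$ is an optimal cut of the cut-generating LP.*
2. *$(\alpha,\beta-\theta)=e+g^1+\dots+g^n$, and $\beta-\theta=\max_{x\in P}\alpha x$.*
3. *$e\in L$. At most $\dim(P)$ of the $g^j$ are nonzero, and these define distinct facets of $P$.*

*Proof* We extend the chain of Proposition 3.

*Fixing the cut.* Let $\xi$ consist of a feasible solution of the cut-generating LP, a number $\theta\ge0$, and a vector $e$ with multipliers certifying $\pm e\in\Gamma$. Consider the pairs $(\xi,r)$ with $r\in U$ and
$$(\alpha,\beta-\theta)-e=g(r).\tag{7}$$
Since $\Gamma=L+\Gamma'$, every feasible solution of the cut-generating LP extends to such a pair.

Optimize the objective of that LP. Then minimize the sum of its standard-form variables, which bounds $(\alpha,\beta)$. Then maximize $\alpha_1,\dots,\alpha_n,\beta,\theta$ in turn. Now $(\alpha,\beta)$ is a fixed optimal cut, and $\beta-\theta=\max_{x\in P}\alpha x$.

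The vectors $e$ and $\rho^0:=g(r)$ are also fixed, being the components of $(\alpha,\beta-\theta)$ in $L$ and $L^\perp$. All objectives involved only $\xi$, so the resulting face is a product $X_0=\Xi\times U(\rho^0)$.

*Splitting off one ray.* Suppose that we have an exact description of
$$X_j=\Xi\times U(g^1)\times\dots\times U(g^j)\times U(\rho^j),\qquad \rho^0=g^1+\dots+g^j+\rho^j,$$
in variables $(\xi,u^1,\dots,u^j,r)$. Its equations are those of the individual blocks, together with (7) with right-hand side $g(u^1)+\dots+g(u^j)+g(r)$. The switches of $r$ open exactly $T(\rho^j)$.

Give these switches to a new copy $u$ of the variables and equations of $U$, and impose $\varphi(u)\le1$. By Proposition 4, this describes the full preimage in $U$ of the polytope $\{g\in F(\rho^j):\ell(g)\le1\}$. Maximize $\varphi(u)$ and then the $n+1$ coordinates of $g(u)$. The result is an exact description of $U(v)$ for a vertex $v$ of this polytope. If $\rho^j=0$, then $v=0$. Otherwise $v$ spans an extreme ray of $F(\rho^j)$, and hence of $\Gamma'$.

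Add to the description of $X_j$ a block $u^{j+1}$ whose switches open exactly $T(v)$, and add $g(u^{j+1})$ to the right-hand side of (7). Since $T(v)\subseteq T(\rho^j)$, merging $u^{j+1}$ and $r$ into $u^{j+1}+r$ maps each solution into $X_j$. By Proposition 4, the new feasible set is therefore the product of $\Xi\times U(g^1)\times\dots\times U(g^j)$ with
$$\{(u^{j+1},r)\in U\times U:\ g(u^{j+1})\in\mathbb R_+v,\ \ g(u^{j+1})+g(r)=\rho^j\}.$$
Maximize $\varphi(u^{j+1})$, which is at most $\ell(\rho^j)$. The optimal face has the form $X_{j+1}$.

If $\rho^j=0$, then $g^{j+1}=\rho^{j+1}=0$. Otherwise $g^{j+1}=\mu v$, where $\mu$ is the largest number with $\rho^j-\mu v\in\Gamma'$. In this case $v\notin F(\rho^{j+1})$, so $F(\rho^{j+1})$ is a proper face of $F(\rho^j)$.

*The rays define facets.* The inequality $\rho^0$ is tight at some point of $P$, and so is every member of $F(\rho^0)$. Thus $F(\rho^0)$ does not contain the member of $\Gamma'$ that is equivalent to the trivial inequality. It follows that its extreme rays define facets, and that
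$$\dim F(\rho^0)\le\dim(\Gamma')-1\le\dim(P).$$
Hence $\rho^j=0$ for $j\ge\dim(P)$. No ray is used twice, so every point of $X_n$ satisfies 1–3.

*The system.* Fixing the cut takes $O(n)$ steps of size $O(s)$. Each of the $n$ rounds takes $n+2$ steps of size $O(s)$ and one step of size $O(ns)$. Which steps are appended, and which variables their switches name, does not depend on the values of the data.

Write the equations of $X_n$ as $Ez=h$. Append $Ez=\tau h$, with the switches of $X_n$, as the last step. Apply Proposition 1 and add the equation $\tau=1$. The resulting system has size $O(n^2s)$ and projects onto $X_n$. □

Let $P'$ be the polyhedron defined by the equation $e$ and the inequalities $g^1,\dots,g^n$. Then $P\subseteq P'\subseteq\{x:\alpha x\le\beta\}$.

**Corollary 1** *If Theorem 1 is applied to (3), then $\operatorname{dist}(x^*,P')=\operatorname{dist}(x^*,P)$.*

*Proof* For $x\in P'$ we have $\|x^*-x\|\ge\alpha(x^*-x)\ge\alpha x^*-\beta=\operatorname{dist}(x^*,P)$. □

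For the triangle of Example 1 and the maximum norm, the optimal cut is $x_2\le1$. The system returns it as $\frac12(M,1,1)+\frac12(-M,1,1)$.

**Remark 1** Suppose that $0\in\operatorname{relint}(P)$ and $x^*\in\operatorname{aff}(P)\setminus P$, and apply Theorem 1 to (2). Some $g^j$ is nonzero, because the cut is violated and $e$ is not. Every nonzero $g^j=(\gamma,\gamma_0)$ is tight at $y^*$ and has $\gamma_0>0$, so $\gamma x^*=\psi^*\gamma_0>\gamma_0$. Thus every returned facet is violated and contains $y^*$.

To detect the case $x^*\notin\operatorname{aff}(P)$, add to any of our systems the independent block $(x^*,-1)\in e'+(C-C)$, $e'\in L$. Then $e'\cdot(x^*,-1)=\|e'\|_2^2$, so $e'$ is a violated equation exactly in that case.

### 4.3 Keeping only $k$ facets

Here and in Sect. 5 the norm is Euclidean.

**Theorem 2** *Let $n\ge2$, $1\le k\le n$ and $\mathbb B\subseteq P\subseteq\kappa\mathbb B$. Suppose that the cut $(\alpha,\beta)$ of Theorem 1 has depth $\delta>0$. With $O(n^3)$ arithmetic operations one can select at most $k$ of the returned facets whose depth is at least $\delta/\omega(n,k,\kappa)$.*

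*Proof* As $P$ is full-dimensional, $e=0$. Write the returned facets as $a_ix\le1$, so that $\|a_i\|\le1$. The inequality $\alpha x\le\beta-\theta$ becomes $ax\le1$, where $a$ is a convex combination of the $a_i$. It has depth at least $\delta$, and $\|a\|\ge1/\kappa$ because it is tight at a point of $P$. By repeating facets, we may assume that the combination has exactly $n$ positive weights.

Put $c_k=0$ and $c_j=\frac{j-k}{k(j-1)}$ for $j>k$. Then
$$1-c_j=(1-c_{j-1})\Big(1-\frac1{(j-1)^2}\Big)\qquad(j>k).\tag{8}$$
Define $v(b)=bx^*-1$ and $N_j(b)=c_j+(1-c_j)\|b\|^2$. We remove one facet at a time without decreasing $v/\sqrt{N_j}$.

Let $b=\sum_i\lambda_ia_i$ be a convex combination with $j>k$ positive weights and $v(b)>0$. Let $\bar a$ be the mean of these $j$ vectors. Removing $a_i$ and sharing its weight equally among the others gives
$$b^i=b+\frac{j\lambda_i}{j-1}(\bar a-a_i).$$
Choose $i$ with probability $1/(H\lambda_i)$, where $H=\sum_i1/\lambda_i$. Then $\mathbb E\,b^i=b$.

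Put $\sigma^2=\sum_i\lambda_i\|a_i-b\|^2\le1-\|b\|^2$. By Cauchy–Schwarz,
$$\|\bar a-b\|^2=\Big\|\sum_i\Big(\frac1j-\lambda_i\Big)(a_i-b)\Big\|^2\le\sigma^2\sum_i\frac{(1/j-\lambda_i)^2}{\lambda_i}=\sigma^2\Big(\frac H{j^2}-1\Big).$$
Consequently
$$\mathbb E\|b^i-b\|^2=\frac{j^2}{(j-1)^2H}\big(\sigma^2+\|\bar a-b\|^2\big)\le\frac{1-\|b\|^2}{(j-1)^2}.$$
Together with (8), this gives $\mathbb E\,N_{j-1}(b^i)\le N_j(b)$.

Since $\mathbb E\,v(b^i)=v(b)>0$, some $v(b^i)$ is positive. Let $\mu$ be the largest value of $v(b^i)/\sqrt{N_{j-1}(b^i)}$ over such $i$. Then
$$v(b)=\mathbb E\,v(b^i)\le\mu\,\mathbb E\sqrt{N_{j-1}(b^i)}\le\mu\sqrt{N_j(b)}.$$
We pass to a $b^i$ attaining $\mu$. By comparing squares, it is found with $O(n^2)$ rational operations.

Starting from $a$, we reach a convex combination $b$ of at most $k$ facets with
$$\frac{v(b)}{\|b\|}\ge\frac{v(a)}{\sqrt{N_n(a)}}\ge\frac{v(a)}{\|a\|\sqrt{c_n\kappa^2+1-c_n}}\ge\frac\delta{\omega(n,k,\kappa)}.$$
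These facets imply $bx\le1$, whose depth is the left-hand side. □

**Corollary 2** *Let the data be rational, $n\ge2$, $1\le k\le n$, $\mathbb B\subseteq P\subseteq\kappa\mathbb B$ and $x^*\notin P$. One can find in polynomial time at most $k$ facets of depth at least $\operatorname{dist}(x^*,P)/\omega(n,k,\kappa)$.*

*Proof* Convex quadratic programs are solvable exactly in polynomial time [14], so we can compute the point $\bar x\in P$ nearest to $x^*$. Apply Theorems 1 and 2 to the LP that fixes $\alpha=x^*-\bar x$ and $\beta=\alpha\bar x$. Each weight update adds one weight, divided by $j-1$, to the others, so encoding lengths stay polynomial. □

**Remark 2** The quadratic program can be avoided at a small loss. For $0<\varepsilon\le1/2$, there is a polytope between $\mathbb B$ and $(1+\varepsilon)\mathbb B$ with an extended formulation of size $O(n\log(1/\varepsilon))$ [5]. Using it as the constraint on $\alpha$ in (3) gives $\delta\ge\operatorname{dist}(x^*,P)/(1+\varepsilon)$ with one LP.

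## 5 Further aspects

We now show in two senses that the factor (4) cannot be lowered. Fix $1\le k<n$, $\kappa>1$ and $1\le\omega'<\omega(n,k,\kappa)$.

### 5.1 Deeper facets need not exist

Choose $\kappa_0\in(1,\kappa)$ with $\omega_0:=\omega(n,k,\kappa_0)>\omega'$, and a rational $R\in(\kappa_0,\kappa)$. Let $\nu$ be the last unit vector and put $\bar x=R\nu$. Take a rational polytope $W\subseteq\kappa\mathbb B$ that contains $R\mathbb B$ in its interior. Finally, put $x^*=\bar x+\delta\nu$, where $\delta>0$ is rational and $\bar x+2\delta\mathbb B\subseteq W$.

A family of inequalities $b_i(x-\bar x)\le0$ with $b_i\nu>0$ has depth $\delta f(b_1,b_2,\dots)$, where
$$f(b_1,b_2,\dots)=\max\{b\nu/\|b\|:b\in\operatorname{conv}(b_1,b_2,\dots)\}.$$
This is the formula for the distance to a cone in terms of its polar. The function $f$ is continuous. The feasible point nearest to $x^*$ is within distance $\delta$ of $x^*$, and hence lies in $W$. So adding inequalities of $W$ to such a family does not change its depth.

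**Proposition 5** *There are a polytope $P$ with $\mathbb B\subseteq P\subseteq\kappa\mathbb B$ and a point $x^*\notin P$ such that every family of at most $k$ facets has depth less than $\operatorname{dist}(x^*,P)/\omega'$.*

*Proof* Let $u_1,\dots,u_n$ be unit vectors that form a regular simplex centred at the origin of $\nu^\perp$. Put
$$a_i=\kappa_0^{-1}\nu+\sqrt{1-\kappa_0^{-2}}\;u_i,\tag{9}$$
and let $P=\{x\in W:a_i(x-\bar x)\le0\ \forall i\}$. Since $a_i\bar x>1=\|a_i\|$, we have $\mathbb B\subseteq P$. The mean of the $a_i$ is $\nu/\kappa_0$, so $\operatorname{dist}(x^*,P)=\delta$.

The shortest convex combination of $k$ of the $u_i$ is their mean, whose squared length is $\frac{n-k}{k(n-1)}$. Thus a convex combination $b$ of at most $k$ of the $a_i$ has $b\nu=1/\kappa_0$ and $\|b\|\ge\omega_0/\kappa_0$. Any $k$ facets therefore have depth at most $\delta/\omega_0$. □

### 5.2 Deeper facets are hard to find

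We hide deep facets in a small perturbation of this polytope. For a finite nonempty set $S\subset\mathbb Z$, let
$$h_S(p,q)=\max_{v\in S}\,(2vp-v^2q),\qquad\hat h_S(p,q)=h_S(p,q)+h_S(-p,-q)\ge0.$$

**Proposition 6** *Let $J\subseteq\{0,\dots,m-1\}$, $S_J=\{\sum_{j\in J}\pm2^j\}$ and $c\in\mathbb Z$. An extended formulation of the epigraph of $h_{c+S_J}$ can be constructed in time polynomial in $m$ and the encoding length of $c$.*

*Proof* For every $S$,
$$h_{c+S}(p,q)=2cp-c^2q+h_S(p-cq,q).$$
If $j=\max J$, then $S_J=S^+\cup-S^+$, where $S^+=2^j+S_{J\setminus\{j\}}$ consists of positive numbers. Thus $h_{S^+}$ is nondecreasing in $p$, and
$$h_{S_J}(p,q)=h_{S^+}(|p|,q)=\min\{h_{S^+}(p',q):p'\ge p,\ p'\ge-p\}.$$
Alternate the two identities until $h_{\{0\}}=0$ is reached. □

**Theorem 3** *Fix $n\ge4$, $1\le k<n$, $\kappa>1$ and $1\le\omega'<\omega(n,k,\kappa)$. Given a rational extended formulation of a polytope $P$ with $\mathbb B\subseteq P\subseteq\kappa\mathbb B$ and a rational point $x^*\notin P$, it is NP-hard to find at most $k$ facets whose depth is at least $1/\omega'$ times the largest depth of any $k$ facets.*

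*Proof* We keep $W$, $\bar x$ and $x^*$ from Sect. 5.1 and fix a rational $D$ with $1/\omega_0<D<1/\omega'$.

*A fixed configuration.* For vectors $a_1,\dots,a_n$, let $a'$ be the mean of $a_1,a_2$ and $a''$ the mean of $a_3,\dots,a_n$. We need the following properties.

- (a) Each $b\in\{a_1,\dots,a_n,a',a''\}$ satisfies $b\bar x>\|b\|$, and in particular $b\nu>0$.
- (b) $f(a_{i_1},\dots,a_{i_k})<D$ for all indices $i_1,\dots,i_k$, repetitions allowed.
- (c) $f(a',a'')>\omega'D$ if $k\ge2$, and $f(a')>\omega'D$ if $k=1$.

For $k\ge2$, the vectors (9) have these properties, with $f(a',a'')=1$. For $k=1$, use (9) with $u_2=-u_1$ and $u_3=\dots=u_n=u_1$. Then $f(a_i)=1/\kappa_0=1/\omega_0$ and $f(a')=1$.

The conditions are strict, so after a small perturbation $a_1,\dots,a_n$ is a rational basis. There is also a constant $\varepsilon>0$ such that (a)–(c) persist when each occurrence of a vector is moved by at most $\varepsilon$. None of these choices depends on the input of the reduction.

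*The reduction.* Take a CNF formula in $m\ge1$ variables, with at least one clause and no tautological clause. Encode an assignment $\chi\in\{\pm1\}^m$ by $2^m+\sum_{j=0}^{m-1}\chi_j2^j$. The codes are distinct integers in $[1,2^{m+1}]$. Let $V$ be the set of all codes, and $S$ the set of codes that falsify some clause. The formula is satisfiable if and only if $S\ne V$.

The set $V$ has the form in Proposition 6, and $S$ is a union of one such set per clause. Taking maxima and sums, we obtain polynomial-size formulations of the epigraphs of $\hat h_S$ and $\hat h_V$.

Write $z_i=a_i(x-\bar x)$, $z'=a'(x-\bar x)$ and $z''=a''(x-\bar x)$, and put $p=z_1-z_3$, $q=z_2-z_4$. Let $P$ be the set of $x\in W$ that satisfy
$$z_i+\eta\,\hat h_S(p,q)\le0\qquad(i=1,\dots,n),\tag{10}$$
$$z'+\eta\,\hat h_V(p,q)\le0,\tag{11}$$
$$z''+\eta\,\hat h_V(p,q)\le0.\tag{12}$$
Expanding the maxima gives linear inequalities $b(x-\bar x)\le0$, where $b$ is within $O(4^m\eta)$ of $a_i$, $a'$ or $a''$ respectively. Let $\eta$ be $4^{-m}$ times a positive rational constant, so small that these distances are at most $\varepsilon$ and $4^{m+1}\eta\le1$.

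Then an extended formulation of $P$ is computable in polynomial time. By (a), $\mathbb B\subseteq P\subseteq\kappa\mathbb B$ and $x^*\notin P$. Since $P$ is full-dimensional, every facet inequality occurs, up to scaling, in every linear description of $P$.

*The unsatisfiable case.* Here $S=V$, so (11) and (12) are averages of constraints (10). Every facet comes from $W$ or from (10). By (b), any $k$ facets have depth less than $D\delta$.

*The satisfiable case.* Let $v\in V\setminus S$. For every set $T$,
$$h_T(v,1)=v^2-\min_{v'\in T}(v-v')^2,\qquad h_T(-v,-1)=\max_{v'\in T}(v-v')^2-v^2.$$
Therefore $\Delta:=\hat h_V(v,1)-\hat h_S(v,1)$ satisfies $0<\Delta\le4^{m+1}$, and so $0<\eta\Delta\le1$.

Put $\zeta=-\eta\hat h_S(v,1)$ and consider the point with coordinates
$$z_1=z_2=\zeta,\qquad z_3=\zeta-v,\qquad z_4=\dots=z_n=\zeta-1.$$
It has $(p,q)=(v,1)$ and satisfies (10). The left-hand side of (12) is at most $\eta\Delta-1\le0$, while that of (11) is $\eta\Delta>0$. The constraints are positively homogeneous in $x-\bar x$, so we can move this point towards $\bar x$ until it lies in $W$. It then violates only (11). Hence some facet of $P$ comes from (11).

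Similarly, the point
$$z_1=\zeta-v,\qquad z_2=\zeta-1,\qquad z_3=\dots=z_n=\zeta$$
has $(p,q)=-(v,1)$. As $\hat h_S$ and $\hat h_V$ are even, it satisfies (10) and (11) and violates (12). So some facet comes from (12). By (c), there are at most $k$ facets of depth greater than $\omega'D\delta$.

An algorithm with ratio $\omega'$ thus returns a family of depth greater than $D\delta$ exactly when the formula is satisfiable. This can be tested in polynomial time by convex quadratic programming. □

Since $\kappa$ is arbitrary, no constant ratio is achievable for general polytopes when $n\ge4$ and $k<n$, unless $\mathrm P=\mathrm{NP}$. For $k=n$, Corollary 2 gives ratio $1$.

**Remark 3** If $\mathbb B\subseteq P\subseteq\kappa\mathbb B$, an optimal cut of (2) has $\|\alpha\|\le1$ and violation $\psi^*-1$. Moreover $\operatorname{dist}(x^*,P)\le\|x^*-y^*\|\le\kappa(\psi^*-1)$. So whenever the LP of Conforti and Wolsey returns a facet, that facet achieves the ratio $\kappa=\omega(n,1,\kappa)$. By Theorem 3, for $n\ge4$ no polynomial-time rule that returns a single facet has a better worst-case ratio, unless $\mathrm P=\mathrm{NP}$. Returning several facets is therefore necessary to improve on it.

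## 6 Applications in integer programming

### 6.1 Split disjunctions

The convex hull of the two sides of a split disjunction has an extended formulation whose size is linear in that of the relaxation and the split [8, Sect. 2.1]. Suppose that this hull is nonempty. Theorem 1 applies to every linear normalization for which the cut-generating LP has an optimum, including normalizations of the multipliers. Such normalizations can produce cuts that are not facets [8, Example 1]. The enlarged LP returns at most $n$ facets of the hull and one equation, which together imply an optimal cut for the chosen normalization.

### 6.2 Benders cuts and extended formulations

Suppose that a master problem has constraints $A'x\le d'$ and that $z^*=\max\{cx:x\in P,\ A'x\le d'\}$ is finite. The dual problem
$$\min\{\beta+wd':\ \alpha+wA'=c,\ w\ge0,\ (\alpha,\beta)\in\Gamma\}$$
is a cut-generating LP. Apply Theorem 1 to it. Every $x\in P'$ with $A'x\le d'$ satisfies $cx\le\beta+wd'=z^*$. Thus a single round of at most $\dim(P)$ facets and one equation gives the master problem the full bound of the extended formulation. For the multi-commodity formulation of fixed charge network flow in [8, Sect. 6.2], the number of facets is at most twice the number of arcs.

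## 7 Final remarks

Theorem 1 is a structural result, and we have not tested it computationally. Its system is larger than that of [8] by a factor $O(n^2)$. Also, the scaling in Proposition 1 may force auxiliary variables to be very large. Three questions remain.

- Can the size be reduced to $O(ns)$, that is, to a constant number of copies of the formulation per facet?
- Is there a formulation of comparable size with better numerical behaviour?
- What replaces (4) when depth is measured in the $\ell_1$ or the $\ell_\infty$ norm?
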